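# Evidence Weighting in Kernel Bayes' Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Bayes' rule (KBR) converts an approximate prior embedding into a posterior embedding through a density ratio estimate followed by a regression. Existing guarantees multiply the exponents of these two stages. We show that, under the assumptions of Xu et al. (2022), the two errors can be added instead. Our polynomial-time estimator multiplies each importance weight by a surrogate for the evidence of the corresponding observation. Its error, averaged over conditioning points, is minimax optimal with no logarithmic loss. In the smoothest case the rate improves from $n^{-1/18}$ to $n^{-1/3}$, whereas no tuning of importance-weighted KBR can guarantee better than $n^{-2/9}$. The bound holds for all admissible priors simultaneously, and yields a kernel Bayes filter whose rate exponent does not deteriorate with time.

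## 1 Introduction

Bayesian inference is often required when the likelihood can be sampled but not evaluated. Kernel Bayes' rule (Fukumizu et al., 2013) handles this case by representing distributions as feature means in a reproducing kernel Hilbert space (RKHS), and learning the update from examples. Song et al. (2016) stabilized the method by discarding negative weights. Xu et al. (2022) interpreted the result as an importance-weighted regression (IW-KBR) and proved a convergence rate for it.

That rate is a product of three exponents, coming from the accuracy $n^{-\alpha}$ of the prior embedding, the smoothness $\beta_1$ of the density ratio, and the smoothness $\beta_2$ of the posterior operator. The product never exceeds $\alpha/9$. In a filter, where each output is the next input, the loss is repeated at every step.

We introduce *evidence-weighted KBR (EW-KBR)*, whose error is linear in the error of the density ratio. Write
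$$\theta_j=\frac{2\beta_j+1}{2\beta_j+2}\in\Big(\frac12,\frac23\Big],\qquad j=1,2 .$$
The table gives the exponents of $1/n$ for the error of the posterior embedding, averaged over the conditioning point.

| Result | Exponent | $\alpha=\beta_1=\beta_2=\frac12$ |
|---|---|---|
| Original KBR, as stated by Xu et al. | $\alpha\theta_1\frac{2\beta_2}{2\beta_2+5}$ | $1/18$ |
| IW-KBR (Xu et al.) | $\alpha\frac{\beta_1}{\beta_1+1}\frac{\beta_2}{\beta_2+1}$ | $1/18$ |
| Ceiling for IW-KBR under any tuning (Theorem 3.7) | $\alpha\theta_1\theta_2$ | $2/9$ |
| **EW-KBR, minimax** (Corollary 3.5, Theorem 3.6) | $\min\{\alpha\theta_1,\theta_2/2\}$ | $\mathbf{1/3}$ |

The first two rows come from bounds in Hilbert–Schmidt norm. EW-KBR improves on both in that norm too, with exponent $\alpha\theta_1\beta_2/(\beta_2+1)$. This is a by-product. Our main contributions are the additive rate, its optimality, and its uniformity over priors.

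Section 2 fixes notation. Section 3 gives the estimator and the upper and lower bounds. Section 4 treats filtering, and Section 5 discusses related work. Proofs are in the appendix.

## 2 Background and preliminaries

**Kernel mean embeddings:** Let $(X,Z)\sim P$ be an observation and a latent variable in standard Borel spaces $\mathcal X$ and $\mathcal Z$. Let $\psi,\phi$ be measurable feature maps of separable RKHSs $\mathcal H_X,\mathcal H_Z$. A distribution $\mu$ on $\mathcal Z$ has embedding $m_\mu=\int\phi\,d\mu$. We write $P[\cdot]$ for expectation under $P$, let $(a\otimes b)c=a\langle b,c\rangle$, and set
$$C_X=P[\psi\otimes\psi],\qquad C_Z=P[\phi\otimes\phi].$$
Unmarked norms of operators are Hilbert–Schmidt norms, and $\|\cdot\|_1$ is the total variation norm. The complexity of the kernels is measured by
$$G_Z(\eta)=\log\det(I+C_Z/\eta),\qquad G_X(\lambda)=\log\det(I+C_X/\lambda).$$

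**Kernel Bayes' rule:** A prior $\Pi$ with density ratio $r_\Pi=d\Pi/dP_Z$ defines the joint law $dQ=r_\Pi(z)\,dP$, which has the same likelihood $g(x|z)$ as $P$. Let $\Pi^x$ be the posterior given $X=x$, and let $S_\Pi=Q[\psi\otimes\psi]$. The posterior operator $E_\Pi:\mathcal H_Z\to\mathcal H_X$ satisfies $m_{\Pi^x}=E_\Pi^*\psi(x)$ for $Q_X$-almost every $x$. Equivalently,
$$\mathbb E_P\big[r_\Pi(Z)\,(\phi(Z)-E_\Pi^*\psi(X))\,\big|\,X\big]=0.\tag{1}$$
We are given i.i.d. pairs from $P$ and an approximation $\hat m$ of $m_\Pi$. The *posterior risk* of an estimate $\hat E$ is
$$R_\Pi(\hat E)=\int\|\hat E^*\psi(x)-m_{\Pi^x}\|\,dQ_X(x).$$
This is the mean error at a conditioning point generated by the Bayesian model. The same definition applies to any function $\mathcal X\to\mathcal H_Z$ in place of $\hat E^*\psi$.

**Density ratio estimation:** IW-KBR uses the KuLSIF estimate $\tilde r=(\hat C_Z+\eta I)^{-1}\hat m$ of Kanamori et al. (2012), where $\hat C_Z$ is the empirical covariance. With $\psi_i=\psi(x_i)$ and $\phi_i=\phi(z_i)$, it minimizes
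$$\frac1n\sum_i\max\{0,\tilde r(z_i)\}\,\|\phi_i-E^*\psi_i\|^2+\lambda\|E\|^2 .$$

## 3 Evidence-Weighted KBR

### 3.1 The estimator

By (1), multiplying the importance weights by a positive function of $x$ leaves the regression target unchanged. To motivate our choice, consider the evidence ratio $\rho(x)=dQ_X/dP_X=\mathbb E_P[r_\Pi|X=x]$, and let $f$ be the error of the fitted function. With the factor $\rho$, the curvature of the loss is $P[\rho^2\|f\|^2]$. A weight error of size $\delta$ in $L^2(P)$ perturbs the gradient by order $\delta\,P[\rho^2\|f\|^2]^{1/2}$. Its contribution to the risk $P[\rho\|f\|]$ is therefore of order $\delta$.

No smoothness of $\rho$ is assumed, so we do not try to estimate it. We construct factors $w_i$ with just the two properties of $\rho$ that this argument needs.

The parameters $\beta_1,\beta_2,\zeta_1$ are those of Section 3.2. Given $\eta,\lambda\in(0,1]$, put
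$$\delta=\eta^{\beta_1+1/2},\qquad \gamma=\delta+\lambda^{\beta_2+1/2},\qquad \nu=\delta^{1/(\beta_2+1)},\qquad h=\nu^{\beta_2}=\delta/\nu .$$
We take a sample of size $2n$. Its first half gives the empirical covariances $\hat C_Z$ and $\hat C_X$. Its second half is $(x_i,z_i)_{i\le n}$, and $P_n$ denotes the average over that half.

**Algorithm 1 (EW-KBR).**

1. *Density ratio.* Let $(\ell_j,e_j)_{j\le J}$ be the orthonormal eigenpairs of $\hat C_Z$ with $\ell_j\ge\eta$. Round $\sqrt{n/\ell_j}\,\langle\hat m,e_j\rangle$ to the nearest integer $k_j$, and set
$$f_k=\sum_{j\le J}\frac{k_j\,e_j}{\sqrt{n\ell_j}},\qquad \hat r=\min\{\zeta_1,\max\{0,f_k\}\},\qquad \hat r_i=\hat r(z_i).$$
2. *Pilot.* With $\hat S=P_n[\hat r\,\psi\otimes\psi]$, set $\tilde E=(\hat S+\nu I)^{-1}P_n[\hat r\,\psi\otimes\phi]$.
3. *Evidence factors.* Start from $H_0=0$. For $i=1,\dots,n$, set
$$w_i=\big(1+\langle\psi_i,\exp(H_{i-1})\psi_i\rangle\big)^{-1/2},\qquad H_i=H_{i-1}+w_i\Big(w_i-\frac{\hat r_i}{\zeta_1}\Big)\psi_i\otimes\psi_i .$$
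4. *Regression.* With $D=(\hat C_X+\lambda I)^{\beta_2}$, return the minimizer $\hat E$ of
$$\frac1n\sum_{i=1}^n w_i\hat r_i\|\phi_i-E^*\psi_i\|^2+\gamma^2\|D^{-1}E\|^2+\frac{\gamma^2}{h^2}\|E-\tilde E\|^2 .$$

Every step is linear algebra on Gram matrices. A direct implementation costs $O(n^4)$, dominated by the $n$ matrix exponentials.

The two properties, which hold for every data set (Lemma A.1), are
$$P_n[w^2\,\psi\otimes\psi]\preceq P_n[w\hat r\,\psi\otimes\psi]+\frac{\log 4n}{n}I,\qquad P_n[\hat r/w]\le7\zeta_1.\tag{2}$$
The first limits the influence of errors in $\hat r$. The second ensures that little posterior risk is hidden where $w$ is small. The rounding in step 1 limits the number of possible weight functions, which makes the guarantee uniform over priors.

### 3.2 Convergence analysis

We use the assumptions of Xu et al. (2022), with the kernels rescaled. Throughout, $\beta_1,\beta_2\in(0,1/2]$.

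**Assumption 3.1.** $\|\phi(z)\|\le1$ and $\|\psi(x)\|\le1$ for all $z,x$.

**Assumption 3.2.** $r_\Pi=C_Z^{\beta_1}g_1$ for some $g_1\in\mathcal H_Z$ with $\|g_1\|\le\zeta_1$.

**Assumption 3.3.** $E_\Pi=S_\Pi^{\beta_2}\Gamma$ for some operator $\Gamma$ with $\|\Gamma\|\le\zeta_2$.

We call $\Pi$ *admissible* if it satisfies Assumptions 3.2 and 3.3. In that case $0\le r_\Pi\le\zeta_1$ almost surely, $\zeta_1\ge1$, and $\|E_\Pi\|\le\zeta_2$. The ratio need not be bounded away from zero.

**Theorem 3.4.** *Suppose Assumption 3.1. Let $L\ge1$ and $p\in(0,1)$, and let $\eta,\lambda\in(0,1]$ satisfy*
$$G_Z(\eta)+\log 4n\le Ln\eta^{2\beta_1+1},\qquad G_X(\lambda)\le Ln\lambda^{2\beta_2+1}.\tag{3}$$
*There is a constant $C=C(p,L,\zeta_1,\zeta_2)$ such that the following holds with probability at least $1-p$. For all admissible $\Pi$ and all $\hat m$ with $\|\hat m-m_\Pi\|\le L\eta^{\beta_1+1}$, the output of Algorithm 1 satisfies*
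$$R_\Pi(\hat E)\le C\big(\eta^{\beta_1+1/2}+\lambda^{\beta_2+1/2}\big),\qquad\|\hat E-E_\Pi\|\le Ch .$$

Both $\hat m$ and $\Pi$ may therefore depend on the training sample. With no information about the spectra, we obtain the following improvement of the rate of Xu et al.

**Corollary 3.5.** *Suppose Assumptions 3.1–3.3 and $\|\hat m-m_\Pi\|=O_p(n^{-\alpha})$ with $\alpha\in(0,1/2]$. Set $\eta=n^{-\alpha/(\beta_1+1)}$ and $\lambda=n^{-1/(2\beta_2+2)}$. Then*
$$R_\Pi(\hat E)=O_p\big(n^{-\alpha\theta_1}+n^{-\theta_2/2}\big),\qquad\|\hat E-E_\Pi\|=O_p\big(n^{-\alpha\theta_1\beta_2/(\beta_2+1)}\big).$$

The exponent of the risk exceeds $\alpha/2$ for all $\beta_1,\beta_2$. Theorem 3.4 also benefits from spectral decay. If the eigenvalues of $C_X$ are $O(j^{-b})$ with $b>1$, then $G_X(\lambda)=O(\lambda^{-1/b})$, and a smaller $\lambda$ improves the second term to $n^{-(2\beta_2+1)/(4\beta_2+2+2/b)}$.

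### 3.3 Lower bounds

For the lower bounds, let $\mathcal X=\mathcal Z$ be the unit ball of $\ell^2$ with the linear kernel, and let $\zeta_1\ge12$ and $\zeta_2\ge4$. Fix $\alpha,\beta_1,\beta_2\in(0,1/2]$. An *instance* is a triple $(P,\Pi,\hat m)$ with $\Pi$ admissible and $\|\hat m-m_\Pi\|\le n^{-\alpha}$.

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. For every $n$ and every possibly randomized estimator based on $\hat m$ and $n$ pairs, there is an instance on which*
$$R_\Pi\ge c\,\big(n^{-\alpha\theta_1}+n^{-\theta_2/2}\big)$$
*with probability at least $1/5$.*

The proof shows that the first term is unavoidable even when $P$ is known, and the second even when $\Pi$ is known and equals $P_Z$. Thus, in the worst case, not knowing both costs only the sum of the two separate costs. The next result shows that reaching this rate requires a change of algorithm.

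**Theorem 3.7.** *There is a sequence of instances on which, with probability tending to one, IW-KBR has $R_\Pi\ge\frac18n^{-\alpha\theta_1\theta_2}$ for all $\eta,\lambda>0$ simultaneously.*

Since $\alpha\theta_1\theta_2<\min\{\alpha\theta_1,\theta_2/2\}$, the gap is polynomial for every choice of the three exponents, even when IW-KBR is tuned by an oracle.

## 4 Kernel Bayes Filter

Consider a state-space model with known initial law $\mu_0$, transition kernel $M$ and likelihood $g$. The exact filter is $\mu_t=(\mu_{t-1}M)^{X_t}$. The training pairs remain i.i.d. from $P$, and the test sequence $X_1,X_2,\dots$ is independent of all training data.

**Assumption 4.1.** For every distribution $\mu$ on $\mathcal Z$, the prior $\mu M$ is admissible. There is an operator $T$ with $\|T\|_{\rm op}\le L$ and $m_{\mu M}=Tm_\mu$ for all $\mu$.

This holds, for example, on a torus with Sobolev kernels, uniform $P_Z$, a smooth transition density and a smooth positive likelihood.

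Let $\hat T$ be any estimate of $T$, such as a conditional mean embedding. It may share data with Algorithm 1.

**Algorithm 2 (filter).** Set $\hat\mu_0=\mu_0$. For $t\ge1$, run Algorithm 1 with $\hat m=\hat Tm_{\hat\mu_{t-1}}$ to obtain $\hat E_t$. Then choose, measurably, a finitely supported distribution $\hat\mu_t$ with
$$\|m_{\hat\mu_t}-\hat E_t^*\psi(X_t)\|\le\inf_\mu\|m_\mu-\hat E_t^*\psi(X_t)\|+\gamma,$$
where the infimum is over distributions on $\mathcal Z$.

The rate involves an exponent $\vartheta\in(0,1]$ such that
$$\|\mu M-\mu'M\|_1\le L'\|m_\mu-m_{\mu'}\|^{\vartheta}\quad\text{for all }\mu,\mu'.\tag{4}$$
Assumption 4.1 already implies (4) with $\vartheta=\theta_1$ (Appendix A.3). By the reproducing property, $\vartheta=1$ is allowed if $M(z,dz')=a(z,z')P_Z(dz')$ with $\int\|a(\cdot,z')\|_{\mathcal H_Z}\,dP_Z(z')\le L'$.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 4.1, (3) and (4). On the event of Theorem 3.4, whenever $\|\hat T-T\|_{\rm op}\le L\eta^{\beta_1+1}$,*
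$$\mathbb E\|m_{\hat\mu_t}-m_{\mu_t}\|\le C\,t\,\gamma^{\vartheta}\qquad\text{for all }t\ge1.$$
*Here $\mathbb E$ averages over the test sequence, and $C$ depends only on $p,L,L',\zeta_1,\zeta_2$. If also $M(z,\cdot)\ge a_-P_Z$ for all $z$ and some $a_->0$, the factor $t$ can be removed, with $C$ depending on $a_-$ as well.*

If $\hat T$ has error $O_p(n^{-\alpha})$, the filter has exponent $\vartheta\min\{\alpha\theta_1,\theta_2/2\}$ at every time. Iterating the one-step theorem of Xu et al. instead gives an exponent that decays geometrically in $t$.

## 5 Related Work on Weighted Regression and Filtering

**Rates.** Fukumizu et al. (2013) also bound scalar posterior expectations in $L^2$, again with an exponent of product form. Li et al. (2022) give optimal rates for conditional mean embeddings when the prior does not change.

In regression, a change of prior is called target shift. Gogolashvili (2022) obtains optimal rates for a known density ratio. Liu and Guo (2026) estimate the ratio from unlabeled test inputs, and recover the optimal regression rate when the sample for the ratio is polynomially larger than the sample for the regression. Their observation model differs from ours, so the rates are not directly comparable.

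**Techniques.** Multiplying sampling weights by a function of the covariates is an established way to gain efficiency in surveys (Magee, 1998; Pfeffermann and Sverchkov, 1999). Our factors combine the matrix exponential potential of Tsuda et al. (2005) with the idea of defensive forecasting (Vovk et al., 2005). The penalty involving $D$ is regularization in a Hilbert scale (Natterer, 1984). Lemma A.2 is a known type of self-normalized bound (Abbasi-Yadkori et al., 2011; see Massiani et al., 2025, for Hilbert-valued noise). We prove it using the recursion of Lai and Wei (1982).

**Filtering.** The projection in Algorithm 2 resembles the resampling step of Kanagawa et al. (2016). Controlling a learned model through its joint laws is familiar from Hsu et al. (2012). The passage from local errors to a time-uniform bound follows Del Moral and Guionnet (2001) and Le Gland and Oudjane (2004).

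## 6 Conclusion

Evidence weighting makes the two errors in kernel Bayes' rule add. The resulting posterior risk is minimax optimal under the assumptions of Xu et al. (2022), and uniformity over priors lets the update be iterated at a fixed exponent.

Our optimality claim concerns the one-step posterior risk. We do not claim it for the Hilbert–Schmidt bound or the filter. The tuning uses the smoothness parameters, and we have not evaluated the method numerically. Adaptive tuning, cheaper evidence factors and training on one dependent trajectory are left for future work.

## A Proof of Theorems

### A.1 Proof for convergence analysis

Here $\lesssim$ hides constants depending only on $(p,L,\zeta_1,\zeta_2)$, and $c,c_0,c_1$ are such constants. For operators, $\lesssim$ refers to the semidefinite order. We write $A+\eta$ for $A+\eta I$.

We use the Löwner–Heinz inequality in the following form. If $0\preceq A\preceq cB$, $B$ is boundedly invertible and $0\le\beta\le1/2$, then
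$$A^{2\beta}\preceq c^{2\beta}B^{2\beta},\qquad\text{and hence}\qquad\|B^{-\beta}A^\beta\|_{\rm op}\le c^\beta.\tag{5}$$

**Lemma A.1.** *The factors in Algorithm 1 satisfy (2).*

*Proof.* We work in the span of $\psi_1,\dots,\psi_n$, which has dimension at most $n$. Put $b_i=\hat r_i/\zeta_1\in[0,1]$ and $s_i=w_i^2-w_ib_i$. Since $\|\psi_i\|\le1$, convexity of the exponential gives
$$\exp(s_i\psi_i\otimes\psi_i)\preceq I+(e^{s_i}-1)\,\psi_i\otimes\psi_i .$$
Since $w_i\in(0,1]$,
$$e^{s_i}\le(1+2w_i^2)(1-w_ib_i/2)\le1+2w_i^2-w_ib_i/2 .$$
By definition, $\langle\psi_i,\exp(H_{i-1})\psi_i\rangle=w_i^{-2}-1$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ therefore yields
$$\operatorname{tr}e^{H_i}-\operatorname{tr}e^{H_{i-1}}\le(w_i^{-2}-1)\Big(2w_i^2-\frac{w_ib_i}2\Big)\le\frac52-\frac{b_i}{2w_i}.$$
Summing gives $\operatorname{tr}e^{H_n}+\frac12\sum_ib_i/w_i\le7n/2$. Thus $H_n\preceq(\log4n)I$ and $\sum_ib_i/w_i\le7n$. As $b_i\le\hat r_i$, both claims follow. ∎

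**Lemma A.2.** *Let $(v_i)$ be a predictable sequence in $\mathcal H_X$, and let $(\xi_i)$ be martingale differences in $\mathcal H_Z$ with $\|\xi_i\|\le b$. Put $V_i=I+\sum_{j\le i}v_j\otimes v_j$ and $B_i=\sum_{j\le i}v_j\otimes\xi_j$. With probability at least $1-e^{-\tau}$,*
$$\|V_n^{-1/2}B_n\|^2\le b^2(\log\det V_n+2\tau).$$

*Proof.* Let $t_i=\langle v_i,V_{i-1}^{-1}v_i\rangle$ and $y_i=B_{i-1}^*V_i^{-1}v_i$. Both are predictable. The Sherman–Morrison formula gives
$$V_{i-1}^{-1}-V_i^{-1}=(1+t_i)(V_i^{-1}v_i)\otimes(V_i^{-1}v_i),\qquad\langle v_i,V_i^{-1}v_i\rangle=\frac{t_i}{1+t_i}\le\log\frac{\det V_i}{\det V_{i-1}}.$$
Expanding $B_i=B_{i-1}+v_i\otimes\xi_i$, we obtain
$$\|V_i^{-1/2}B_i\|^2\le\|V_{i-1}^{-1/2}B_{i-1}\|^2+2\langle y_i,\xi_i\rangle-\|y_i\|^2+b^2\log\frac{\det V_i}{\det V_{i-1}}.$$
By Hoeffding's lemma, $\exp\{\sum_{j\le i}(2\langle y_j,\xi_j\rangle-\|y_j\|^2)/(2b^2)\}$ is a supermartingale. Sum the last display over $i$ and apply Markov's inequality. ∎

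The next two lemmas concern the first half of the sample.

**Lemma A.3.** *Under (3), the following hold with probability at least $1-p/2$:*

(a) $\|(C_Z+\eta)^{-1/2}(\hat C_Z-C_Z)\|\lesssim\delta$;

(b) $C_Z+\eta\lesssim\hat C_Z+\eta\lesssim C_Z+\eta$ *and* $C_X+\lambda\lesssim\hat C_X+\lambda\lesssim C_X+\lambda$;

(c) $\log\det(I+\hat C_Z/\eta)\lesssim n\delta^2$.

*Proof.* The mean square of the left side of (a) is at most
$$\frac1n\operatorname{tr}\big(C_Z(C_Z+\eta)^{-1}\big)\le\frac{G_Z(\eta)}n\le L\delta^2 .$$
Markov's inequality gives (a). Since $\delta\le\sqrt\eta$, it follows that for every $f$,
$$|\langle f,(\hat C_Z-C_Z)f\rangle|\le c\sqrt\eta\,\|f\|\,\|(C_Z+\eta)^{1/2}f\|\le\tfrac12\langle f,(C_Z+\eta)f\rangle+\tfrac12c^2\eta\|f\|^2 .$$
This proves (b) for $Z$. The argument for $X$ is the same, using $G_X(\lambda)/n\le L\lambda$. By concavity of $\log\det$, the left side of (c) has mean at most $G_Z(\eta)$, and Markov's inequality applies again. ∎

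**Lemma A.4.** *On the event of Lemma A.3 there is a set $\mathcal K\subset\mathbb Z^J$, determined by the first half of the sample, with $\log|\mathcal K|\lesssim n\delta^2$ and the following property. For every pair $(\Pi,\hat m)$ as in Theorem 3.4, step 1 returns $k\in\mathcal K$, and $\|\hat r-r_\Pi\|_{L^2(P)}\le c_0\delta$.*

*Proof.* Write $r=r_\Pi$. Since $m_\Pi=C_Zr$, we have
$$v:=\hat m-\hat C_Zr=(\hat m-m_\Pi)+(C_Z-\hat C_Z)r .$$
Parts (a) and (b) give $\|(\hat C_Z+\eta)^{-1/2}v\|\lesssim\delta$. By the definition of $k$,
$$k_j/\sqrt n=\sqrt{\ell_j}\,\langle r,e_j\rangle+d_j,\qquad|d_j|\le\ell_j^{-1/2}|\langle v,e_j\rangle|+n^{-1/2}.$$
Here $\ell_j\ge(\ell_j+\eta)/2$, and $J\log2\lesssim n\delta^2$ by (c). Hence $\sum_jd_j^2\lesssim\delta^2$.

Assumption 3.2, (b) and (5) give $\|(\hat C_Z+\eta)^{-\beta_1}r\|\lesssim1$. Splitting the spectrum of $\hat C_Z$ at $\eta$,
$$\|f_k-r\|_{L^2(P)}^2\lesssim\|(\hat C_Z+\eta)^{1/2}(f_k-r)\|^2\le2\sum_jd_j^2+(2\eta)^{2\beta_1+1}\|(\hat C_Z+\eta)^{-\beta_1}r\|^2\lesssim\delta^2 .$$
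Clipping to $[0,\zeta_1]$ cannot increase this error.

To count the possible outputs, put $a_j=\eta/\ell_j\le1$. Since $a_j^2\le a_j^{2\beta_1+1}$,
$$\frac1n\sum_ja_j^2k_j^2\le2\delta^2\sum_j\ell_j^{-2\beta_1}\langle r,e_j\rangle^2+2\sum_jd_j^2\le c_1\delta^2 .$$
Let $\mathcal K=\{k\in\mathbb Z^J:\sum_ja_j^2k_j^2\le c_1n\delta^2\}$. Then
$$|\mathcal K|\le e^{c_1n\delta^2}\prod_j\sum_{l\in\mathbb Z}e^{-a_j^2l^2}\le e^{c_1n\delta^2}\prod_j\Big(1+\frac{\sqrt\pi}{a_j}\Big)\le e^{c_1n\delta^2}\det(I+\hat C_Z/\eta)^2,$$
and (c) finishes the proof. ∎

*Proof of Theorem 3.4.* Condition on a first half for which Lemma A.3 holds. The algorithm depends on $\hat m$ only through $k$.

**Step 1: reference priors.** Fix in advance a countable list of admissible priors whose ratios are $L^2(P)$-dense among all admissible ratios. For $k\in\mathcal K$, let $\Pi_k$ be the first listed prior whose ratio is within $2c_0\delta$ of the function $\hat r$ defined by $k$. Discard $k$ if there is none. By Lemma A.4, no $k$ produced by a pair $(\Pi,\hat m)$ in the theorem is discarded.

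For a fixed remaining $k$, write $r=r_{\Pi_k}$ and $E_\circ=E_{\Pi_k}$, and set
$$v_i=\frac{w_iD\psi_i}{\gamma\sqrt n},\qquad\xi_i=r(z_i)(\phi_i-E_\circ^*\psi_i).$$
The vector $v_i$ is determined by $x_i$ and the earlier pairs. Given these, $\xi_i$ has mean zero by (1), and $\|\xi_i\|\le\zeta_1(1+\zeta_2)$. Thus Lemma A.2 applies.

**Step 2: one event for all $k$.** Since $w_i\le1$, for every $k$ we have
$$\log\det V_n\le\log\det\big(I+\gamma^{-2}D\,P_n[\psi\otimes\psi]\,D\big).$$
The right side does not depend on $k$. By concavity its mean is at most $\log\det(I+\gamma^{-2}C_X^{1/2}D^2C_X^{1/2})$.

Let $(\lambda u_j)_j$ be the eigenvalues of $C_X$. We have $D^2\lesssim(C_X+\lambda)^{2\beta_2}$ by (5), and $\gamma^2\ge\lambda^{2\beta_2+1}$. The mean is therefore at most
$$\sum_j\log\big(1+cu_j(1+u_j)\big)\lesssim G_X(\lambda)\lesssim n\gamma^2 .$$
With probability at least $1-p/4$, then, $\log\det V_n\lesssim n\gamma^2$ for all $k$.

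Set $\tau=\log(16|\mathcal K|/p)$. Lemma A.4 and (3) give $1+\tau\lesssim n\delta^2$. For fixed $k$, each of the following fails with probability at most $e^{-\tau}$:

- (i) $P_n[(\hat r-r)^2]\lesssim\delta^2$;
- (ii) $\|(P_n-P)[\hat r\,\psi\otimes\psi]\|+\|(P_n-P)[\hat r\,\psi\otimes\phi]\|\lesssim\delta$;
- (iii) $U:=\sup_{f\in\mathcal H_X,\,\|f\|\le1}(P-P_n)[\hat r(Z)|f(X)|]\lesssim\delta$;
- (iv) $\|V_n^{-1/2}B_n\|^2\lesssim\log\det V_n+\tau$.

Part (i) is Bernstein's inequality for bounded nonnegative variables of mean at most $4c_0^2\delta^2$. The left sides of (ii) and (iii) have mean at most $2\zeta_1/\sqrt n$, by a variance computation and by symmetrization and contraction, respectively. Changing one pair changes them by at most $4\zeta_1/n$, so McDiarmid's inequality applies. Part (iv) is Lemma A.2.

By a union bound, all these statements hold for all $k$ with conditional probability at least $1-p/2$. The rest of the proof is deterministic.

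**Step 3: the pilot.** Let $\Pi$ be any admissible prior with $\|r_\Pi-\hat r\|_{L^2(P)}\le2c_0\delta$. Then
$$\tilde E-E_\Pi=(\hat S+\nu)^{-1}P_n[\hat r\,\psi\otimes(\phi-E_\Pi^*\psi)]-\nu(\hat S+\nu)^{-1}E_\Pi .$$
By (1) and (ii), the first term has norm $\lesssim\delta/\nu=h$. Also $\|\hat S-S_\Pi\|\lesssim\delta\le\nu$, so $S_\Pi\lesssim\hat S+\nu$. By (5) and Assumption 3.3, the second term has norm $\lesssim\nu^{\beta_2}=h$. Hence
$$\|\tilde E-E_\Pi\|\lesssim h.\tag{6}$$
In particular, (6) holds for $E_\circ$.

**Step 4: the regression.** Since $S_{\Pi_k}\preceq\zeta_1C_X\lesssim\hat C_X+\lambda$, (5) gives $\|D^{-1}E_\circ\|\lesssim1$. Put $\Delta=\hat E-E_\circ$ and
$$N^2=P_n[w\hat r\|\Delta^*\psi\|^2]+\gamma^2\|D^{-1}\Delta\|^2+\frac{\gamma^2}{h^2}\|\Delta\|^2,\qquad W^2=P_n[w^2\|\Delta^*\psi\|^2].$$
Because $(\log4n)/n\le L\gamma^2$ and $h\le1$, the first inequality in (2) gives $W\lesssim N$. The first-order condition for $\hat E$ in the direction $\Delta$ reads
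$$\begin{aligned}N^2={}&P_n\big[w(\hat r-r)\langle\phi-E_\circ^*\psi,\Delta^*\psi\rangle\big]+P_n\big[w\langle\xi,\Delta^*\psi\rangle\big]\\&-\gamma^2\langle D^{-1}E_\circ,D^{-1}\Delta\rangle-\frac{\gamma^2}{h^2}\langle E_\circ-\tilde E,\Delta\rangle .\end{aligned}$$
The first term is $\lesssim\delta W\lesssim\gamma N$, by Cauchy–Schwarz and (i). The last two are $\lesssim\gamma N$ in absolute value, by $\|D^{-1}E_\circ\|\lesssim1$ and (6). By (iv) and the bound on $\log\det V_n$, the second term is
$$\frac\gamma{\sqrt n}\langle B_n,D^{-1}\Delta\rangle\le\frac{\|V_n^{-1/2}B_n\|}{\sqrt n}\big(\gamma^2\|D^{-1}\Delta\|^2+W^2\big)^{1/2}\lesssim\gamma N .$$
Hence $N\lesssim\gamma$, and in particular $\|\Delta\|\lesssim h$. The second inequality in (2) now gives
$$P_n[\hat r\|\Delta^*\psi\|]\le P_n[\hat r/w]^{1/2}\,N\lesssim\gamma.\tag{7}$$

**Step 5: from the sample to the population.** Let $(b_l)$ be an orthonormal basis of $\mathcal H_Z$, let $(\omega_l)$ be independent standard normals, and put $f=\sum_l\omega_l\Delta b_l$. Then
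$$\mathbb E_\omega\|f\|\le\|\Delta\|,\qquad\mathbb E_\omega|f(x)|=\sqrt{2/\pi}\,\|\Delta^*\psi(x)\| .$$
Average the inequality $(P-P_n)[\hat r|f|]\le U\|f\|$ over $\omega$. With (7) and (iii), this gives
$$P[\hat r\|\Delta^*\psi\|]\le P_n[\hat r\|\Delta^*\psi\|]+\sqrt{\pi/2}\,U\|\Delta\|\lesssim\gamma.\tag{8}$$

**Step 6: the actual prior.** Take any $(\Pi,\hat m)$ as in the theorem, and let $k$ be the vector it produces. Applying (1) to both $\Pi$ and $\Pi_k$,
$$\mathbb E_P[r_\Pi|X]\,(E_\Pi-E_\circ)^*\psi(X)=\mathbb E_P\big[(r_\Pi-r)(\phi-E_\circ^*\psi)\,\big|\,X\big].$$
Taking norms and expectations gives $R_\Pi(E_\circ)\le3c_0(1+\zeta_2)\delta$. Therefore, by (8),
$$R_\Pi(\hat E)\le R_\Pi(E_\circ)+P[\hat r\|\Delta^*\psi\|]+c_0\delta\|\Delta\|\lesssim\gamma .$$
Finally, (6) gives $\|\hat E-E_\Pi\|\le\|\Delta\|+\|E_\circ-\tilde E\|+\|\tilde E-E_\Pi\|\lesssim h$. ∎

*Proof of Corollary 3.5.* Both covariances have trace at most one. Hence $G_Z(\eta)\le1/\eta\le n\eta^{2\beta_1+1}$ and $G_X(\lambda)\le1/\lambda=n\lambda^{2\beta_2+1}$. Also $n\eta^{2\beta_1+1}=n^{1-2\alpha\theta_1}\ge n^{1/3}$. So (3) holds for all $L$ above an absolute constant.

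Given $p$, enlarge $L$ until $\|\hat m-m_\Pi\|\le Ln^{-\alpha}=L\eta^{\beta_1+1}$ has probability at least $1-p$. The algorithm uses neither $L$ nor $p$, so Theorem 3.4 gives the claim. ∎

### A.2 Proof for lower bounds

Put $\epsilon=n^{-\alpha}$, $q=\epsilon^{1/(2\beta_1+2)}$ and $\delta=q^{2\beta_1+1}=n^{-\alpha\theta_1}$. Then $\delta q=\epsilon$ and $\delta\ge n^{-1/3}$. With linear kernels, embeddings are ordinary means. We display only the coordinates in use.

*Proof of Theorem 3.6.* It suffices to obtain each of the two terms separately.

**The first term.** Under $P$, let $\sigma,s$ be independent uniform signs, and set
$$X=(1,\sigma)/\sqrt2,\qquad Z=(1,s,q\sigma s)/\sqrt3,\qquad r_\pm=1\pm\delta\sigma s .$$
Then $C_Z=\operatorname{diag}(1,1,q^2)/3$, and $r_\pm$ is represented by the vector $\sqrt3(1,0,\pm\delta/q)$. Hence $\|C_Z^{-\beta_1}r_\pm\|^2\le18$. The prior embeddings are $(1,0,\pm\epsilon)/\sqrt3$, so $\hat m=(1,0,0)/\sqrt3$ is a valid input for both priors.

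Under either prior, $\sigma$ is uniform and $S_\Pi=I/2$. The posterior embedding is
$$(1,\pm\delta\sigma,\pm\epsilon)/\sqrt3=\sqrt{2/3}\,(X_1,\pm\delta X_2,\pm\epsilon X_1),$$
so $\|\Gamma\|\le2$. The estimator's input has the same law in the two instances, while the targets are at distance at least $2\delta/\sqrt3$ at every point. In one instance, the risk is thus at least $\delta/\sqrt3$ with probability at least $1/2$.

**The second term.** We use Assouad's method. Let $K=\lceil n^{1/(2\beta_2+2)}\rceil$ and $b=K^{-\beta_2-1/2}/4\ge n^{-\theta_2/2}/8$. For $\omega\in\{\pm1\}^K$, draw $j$ uniformly from $\{1,\dots,K\}$ and an independent uniform sign $\sigma$. Then draw a sign $s$ with conditional mean $b\omega_j\sigma$. With $\mathbf e_0,\dots,\mathbf e_K$ the coordinate vectors, set
$$X=(\mathbf e_0+\sigma\mathbf e_j)/\sqrt2,\qquad Z=(1,s)/\sqrt2,\qquad\Pi=P_Z,\qquad\hat m=m_\Pi .$$
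The prior does not depend on $\omega$, and $\|C_Z^{-\beta_1}r_\Pi\|\le2$. Moreover,
$$S_\Pi=\operatorname{diag}\Big(\frac12,\frac1{2K},\dots,\frac1{2K}\Big),\qquad E_\Pi^*x=\Big(x_0,\ b\sum_{j\ge1}\omega_jx_j\Big),$$
so $\|\Gamma\|^2\le2+(2K)^{2\beta_2}Kb^2\le3$.

Flipping one coordinate of $\omega$ gives two sample laws with Kullback–Leibler divergence
$$\frac nK\,b\log\frac{1+b}{1-b}\le\frac{3nb^2}K\le\frac3{16}.$$
By Pinsker's inequality, every test between them has average error at least $1/3$.

Guess $\omega_j$ by the sign of the difference between the estimator's second output coordinate at $(j,+1)$ and at $(j,-1)$. Let $F$ be the fraction of wrong guesses. A wrong guess forces a total error of at least $\sqrt2\,b$ at these two points, each of mass $1/(2K)$. So $R_\Pi\ge bF/\sqrt2$. For some $\omega$ we have $\mathbb EF\ge1/3$, and since $F\le1$ this implies $\Pr(F\ge1/6)\ge1/5$. ∎

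*Proof of Theorem 3.7.* The instance has a region of low evidence and high leverage. An error in the weights there corrupts the fit elsewhere.

**The instance.** Put $t=\delta^{1/(\beta_2+1)}$ and $b=t^{\beta_2}$, so that $tb=\delta$. Under $P$, let $a\in\{0,1\}$ and $\sigma\in\{\pm1\}$ be independent and uniform. Let $s$ be a sign with conditional mean $(1-a)b\sqrt t\,\sigma$. Define
$$\rho=1-a+ta,\qquad u=(1-a)\sqrt t+a,\qquad\kappa=2/(1+t),$$
$$X=(1-a,\,a,\,\sigma u)/\sqrt2,\qquad Z=(\rho,\,s,\,qa\sigma s)/\sqrt3,\qquad r_\Pi=\kappa(\rho+\delta a\sigma s).$$
The ratio is nonnegative and has mean one. The vector $y=(\rho,s,a\sigma s)$ has second moment matrix $G=\operatorname{diag}(\frac{1+t^2}2,1,\frac12)$. Also $Z=\Lambda y$ with $\Lambda=\operatorname{diag}(1,1,q)/\sqrt3$, so $C_Z=\Lambda G\Lambda$. It follows that
$$\|C_Z^{-\beta_1}r_\Pi\|^2\le18\kappa^2(1+\delta^2q^{-2-4\beta_1})\le144,\qquad m_\Pi=\frac\kappa{2\sqrt3}(1+t^2,0,\epsilon).$$
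Let $\hat m$ be $m_\Pi$ with its last coordinate set to zero.

Since $\mathbb E_P[r_\Pi|X]=\kappa\rho$, we have $S_\Pi=\kappa S_0$, where $S_0=P[\rho\,X\otimes X]=\operatorname{diag}(1,t,2t)/4$. The posterior embedding is
$$(\rho,\,b\sigma u,\,qab)/\sqrt3=\sqrt{2/3}\,(X_1+tX_2,\ bX_3,\ qbX_2).$$
Thus $\|\Gamma\|^2\le\frac83\big(1+t^{-2\beta_2}(t^2+2b^2)\big)<16$, and the instance is valid.

**The weights.** All $O_p$ and $o_p$ terms below are uniform in $\eta,\lambda>0$. The KuLSIF estimate is $\tilde r(Z)=v^\top y$, where
$$(\hat G+\eta\Lambda^{-2})v=\Lambda^{-1}\hat m,\qquad\hat G=P_n[yy^\top]=G+O_p(n^{-1/2}).$$
The right side is a positive multiple of $(1,0,0)$, so $v_1>0$ by positive definiteness. The last two equations give $|v_2|+|v_3|=v_1O_p(n^{-1/2})$. The truncated weights are therefore $v_1(\rho_i+O_p(n^{-1/2}))$, uniformly in $i$.

**The fit.** Put $\lambda'=\lambda/v_1$ and $d=P[\rho XZ_2]=(0,0,bt/(2\sqrt6))$. The second output coordinate of IW-KBR is $\langle\hat c,x\rangle$, where
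$$\hat c=\big(S_0+\lambda'+O_p(n^{-1/2})\big)^{-1}\big(d+O_p(n^{-1/2})\big)=(S_0+\lambda')^{-1}d+O_p(n^{-1/2}/t).$$
Here we used $S_0\succeq tI/4$, $t\ge n^{-1/3}$ and $\|(S_0+\lambda')^{-1}d\|\le1$. The remainder is $o_p(b)$ because $tb\ge n^{-1/3}$. Hence $\hat c_3\le b/\sqrt6+o_p(b)$, whereas the true coefficient is $2b/\sqrt6$.

The event $a=0$ has $Q$-probability at least $1/2$. On it, $X_1$ and $X_2$ are constant and $X_3$ is uniform on $\pm\sqrt{t/2}$. Therefore
$$R_\Pi\ge(1-o_p(1))\frac{b\sqrt t}{4\sqrt3}=(1-o_p(1))\frac{\delta^{\theta_2}}{4\sqrt3}.$$
Since $4\sqrt3<8$, the claim follows. ∎

### A.3 Proof for the filter

We first verify (4) with $\vartheta=\theta_1$. By Assumption 4.1, $r_{\mu M}-r_{\mu'M}=C_Z^{\beta_1}f$ with $\|f\|\le2\zeta_1$, and $C_Z^{\beta_1+1}f=T(m_\mu-m_{\mu'})$. Hölder's inequality in the eigenbasis of $C_Z$ gives
$$\|\mu M-\mu'M\|_1\le\|C_Z^{\beta_1+1/2}f\|\le\|C_Z^{\beta_1+1}f\|^{\theta_1}\|f\|^{1-\theta_1}\lesssim\|m_\mu-m_{\mu'}\|^{\theta_1}.$$

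We also use an elementary fact. For joint laws $\mathbb J=\mathbb P(du)K(u,dz)$ and $\mathbb J'=\mathbb P'(du)K'(u,dz)$,
$$\int\|K(u,\cdot)-K'(u,\cdot)\|_1\,d\mathbb P(u)\le\|\mathbb J-\mathbb J'\|_1+\|\mathbb P-\mathbb P'\|_1\le2\|\mathbb J-\mathbb J'\|_1.\tag{9}$$

*Proof of Theorem 4.2.* Fix the training data. Constants may now also depend on $L'$. Put
$$\hat\Pi_t=\hat\mu_{t-1}M,\qquad\tilde\mu_t=\hat\Pi_t^{X_t},\qquad\varepsilon_t=\|m_{\hat\mu_t}-m_{\tilde\mu_t}\| .$$
For every history, $\hat\Pi_t$ is admissible and $\|\hat Tm_{\hat\mu_{t-1}}-m_{\hat\Pi_t}\|\le L\eta^{\beta_1+1}$. The choice of $\hat\mu_t$ gives $\varepsilon_t\le2\|\hat E_t^*\psi(X_t)-m_{\tilde\mu_t}\|+\gamma$. Let $\hat Q_t$ be the law of an observation under the prior $\hat\Pi_t$. Because Theorem 3.4 is uniform over priors,
$$\int\varepsilon_t\,d\hat Q_t(x_t)\lesssim\gamma\qquad\text{for every history }x_{1:t-1}.\tag{10}$$

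**Linear growth.** Let $\mathbb P$ be the true law of the observations. Let $\hat{\mathbb P}$ be the law under which $X_t\sim\hat Q_t$ given the past. Define
$$\mathbb J_t=\mathbb P(dx_{1:t-1})\,(\mu_{t-1}M)(dz),\qquad\hat{\mathbb J}_t=\hat{\mathbb P}(dx_{1:t-1})\,\hat\Pi_t(dz).$$
Let $\mathsf K$ be the Markov kernel that appends an observation drawn from $g(\cdot|z)$ and then moves $z$ by $M$. By Bayes' rule,
$$\mathbb J_t\mathsf K=\mathbb J_{t+1},\qquad\hat{\mathbb J}_t\mathsf K=\hat{\mathbb P}(dx_{1:t})\,(\tilde\mu_tM)(dz).$$
By (4), (10) and Jensen's inequality, $\|\hat{\mathbb J}_{t+1}-\hat{\mathbb J}_t\mathsf K\|_1\lesssim\gamma^\vartheta$. Markov kernels do not increase total variation, and $\mathbb J_1=\hat{\mathbb J}_1$. So $\|\mathbb J_t-\hat{\mathbb J}_t\|_1\lesssim(t-1)\gamma^\vartheta$.

Append the observation at time $t$ to both laws. The conditional laws of $z$ become $\mu_t$ and $\tilde\mu_t$, so (9) gives $\mathbb E\|\mu_t-\tilde\mu_t\|_1\lesssim(t-1)\gamma^\vartheta$. Since $\varepsilon_t\le2$, changing measure from $\hat{\mathbb P}$ to $\mathbb P$ in (10) gives $\mathbb E\varepsilon_t\lesssim\gamma+(t-1)\gamma^\vartheta$. The first claim follows from $\|m_\mu-m_{\mu'}\|\le\|\mu-\mu'\|_1$ and $\gamma\le2$.

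**Uniformity in time.** Now $a_-P_Z\le M(z,\cdot)\le\zeta_1P_Z$, and constants may depend on $a_-$. Let $\Phi_{s,t}\mu$ be the exact filter at time $t$, started from $\mu$ at time $s$.

We use the standard forgetting theorem for such kernels (Del Moral and Guionnet, 2001; Le Gland and Oudjane, 2004). It states that there are $c<\infty$ and $\varrho<1$, depending only on $a_-/\zeta_1$, such that almost surely
$$\|\Phi_{s,t}\mu-\Phi_{s,t}\mu'\|_1\le c\,\varrho^{t-s}\|\mu-\mu'\|_1\quad\text{for all }\mu,\mu'.$$
Telescoping gives $\hat\mu_t-\mu_t=\sum_{s=1}^t(\Phi_{s,t}\hat\mu_s-\Phi_{s,t}\tilde\mu_s)$. Hence
$$\|m_{\hat\mu_t}-m_{\mu_t}\|\le\varepsilon_t+c\sum_{s=1}^{t-1}\varrho^{t-s-1}\big\|(\hat\mu_sM)^{X_{s+1}}-(\tilde\mu_sM)^{X_{s+1}}\big\|_1 .$$
At every time $s$, the true conditional law of $X_s$ given the past is at most $(\zeta_1/a_-)\hat Q_s$. So (10) gives $\mathbb E\varepsilon_s\lesssim\gamma$. By the same domination, (9) and (4), the total variation norm in the $s$-th summand has expectation
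$$\lesssim\mathbb E\|\hat\mu_sM-\tilde\mu_sM\|_1\lesssim\mathbb E\varepsilon_s^\vartheta\lesssim\gamma^\vartheta .$$
Summing the geometric series completes the proof. ∎

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Del Moral, P., Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37.
- Fukumizu, K., Song, L., Gretton, A. (2013). Kernel Bayes' rule: Bayesian inference with positive definite kernels. *JMLR* 14.
- Gogolashvili, D. (2022). Importance weighting correction of regularized least-squares for target shift. arXiv:2210.09709.
- Hsu, D., Kakade, S., Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78.
- Kanagawa, M., Nishiyama, Y., Gretton, A., Fukumizu, K. (2016). Filtering with state-observation examples via kernel Monte Carlo filter. *Neural Computation* 28.
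- Kanamori, T., Suzuki, T., Sugiyama, M. (2012). Statistical analysis of kernel-based least-squares density-ratio estimation. *Machine Learning* 86.
- Lai, T. L., Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Le Gland, F., Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* 14.
- Li, Z., Meunier, D., Mollenhauer, M., Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. arXiv:2208.01711.
- Liu, R.-R., Guo, Z.-C. (2026). Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.
- Magee, L. (1998). Improving survey-weighted least squares regression. *JRSS B* 60.
- Massiani, P.-F., Fiedler, C., Haverbeck, L., Solowjow, F., Trimpe, S. (2025). Kernel conditional tests from learning-theoretic bounds. arXiv:2506.03898.
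- Natterer, F. (1984). Error bounds for Tikhonov regularization in Hilbert scales. *Applicable Analysis* 18.
- Pfeffermann, D., Sverchkov, M. (1999). Parametric and semi-parametric estimation of regression models fitted to survey data. *Sankhyā B* 61.
- Song, Y., Zhu, J., Ren, Y. (2016). Kernel Bayesian inference with posterior regularization. arXiv:1607.02011.
- Tsuda, K., Rätsch, G., Warmuth, M. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR* 6.
- Vovk, V., Takemura, A., Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Xu, L., Chen, Y., Doucet, A., Gretton, A. (2022). Importance weighting approach in kernel Bayes' rule. *ICML*; arXiv:2202.02474.
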